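\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ci}{\perp}
\newcommand{\nci}{\not\perp}

\title{Reading Dependencies from Covariance Graphs\\ by Counting Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance graph records which pairs of random variables are marginally
dependent. Pe\~na showed that, for graphoids with weak transitivity and
composition, a conditional dependence can be derived from this graph exactly
when some node on one side is joined to some node on the other by a single
path through the conditioning set. We give a short, self-contained proof of
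this theorem. Soundness and completeness both follow from one identity, which
describes how the number of paths changes when a node is added to the
conditioning set. The original proof passes to concentration graphs and
invokes the completeness theorem for those graphs. Neither step is needed here.
\end{abstract}

\noindent\textbf{Keywords:} covariance graphs, graphoids, weak transitivity.

\section{Introduction}\label{sec:intro}

In the covariance graph $G$ of a probability distribution $p$, the edges are
the pairs of random variables that are marginally dependent. These graphs go
back to \citet{CoxWermuth1993}, and \citet{Kauermann1996} and
\citet{BanerjeeRichardson2003} showed how to read conditional independencies
from them. Since $p$ may have more independencies than $G$ displays, reading
dependencies takes a separate criterion. \citet{Pena2013a} found one for
graphoids that satisfy weak transitivity and composition: $X$ depends on $Y$
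given $Z$ if, for some $A\in X$ and $B\in Y$, exactly one path between $A$ and
$B$ has all its inner nodes in $Z$. His main result (Theorems 5.1 and 5.2
there) is that this criterion is sound and complete. That is, it yields
precisely the dependencies that can be derived from the edges of $G$ by nine
rules, which are the contrapositives of the assumed properties. This paper
gives a simpler proof of that result, with the same hypotheses and conclusion.

The original proof treats the two directions by unrelated means. Soundness is
an induction on the length of the path. Its base case needs a construction of
its own, which splits $Z$ in two and conditions on each part in turn, and its
inductive step needs an argument that the subpaths are again unique. For
completeness, the rules are translated one by one into statements about a
concentration graph. These are then deduced from the completeness result for
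concentration graphs in \citep[Theorem 6 and Example 3]{PenaEtAl2009}, so the
graphical part of the argument lies in that earlier paper.

Sound and complete criteria are also known for polytrees \citep{Pena2007} and,
under some constraints on the graph, for a family that contains both covariance
and concentration graphs \citep{Pena2013b}. \citet{Wermuth2012} traces
dependencies in regression graphs, without a completeness result. In the
Gaussian case, the role of a single path can be seen from path expansions of
covariances \citep{JonesWest2005,MaloucheRajaratnam2009}. Such expansions are
not available for a general graphoid.

Our proof works with the number $n(A,B\mid Z)$ of paths between $A$ and $B$
through $Z$. Under a simple condition, adding a node $K$ to $Z$ gives
\[
n(A,B\mid Z\cup\{K\})=n(A,B\mid Z)+n(A,K\mid Z)\,n(K,B\mid Z).
\]
The left-hand side can equal one in only two ways, as $0+1\cdot 1$ or as $1+0$.
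The first is a use of weak transitivity and the second is a use of contraction.
This gives soundness, by an induction on $|Z|$ whose base case is the
definition of $G$. For completeness, the same identity settles three of the
nine rules. Four others are settled together by one observation, and the
remaining two are immediate.

Some ingredients are borrowed. Deriving dependencies by contraction and weak
transitivity, and proving completeness by showing that the rules preserve the
criterion, is the plan of \citep{Pena2007,PenaEtAl2009,Pena2013a}. Applying
weak transitivity along a path appears already in \citep{Meek1995}. The
identity is a counting form of the classical recursion on the set of permitted
inner nodes \citep{Kleene1956,Warshall1962}. Our contribution is to observe
that this recursion, which overcounts in general, is exact wherever either
direction of the theorem needs it.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:count} proves
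the identity. Section~\ref{sec:indep} recalls how independencies are read from
$G$. Section~\ref{sec:dep} proves soundness and completeness, and
Section~\ref{sec:disc} comments on the proof. No result from the literature is
used without proof.

\section{Preliminaries}\label{sec:prelim}

Let $p$ be a probability distribution of random variables indexed by a finite
set $V$. We write unions by juxtaposition and identify a node with the set
containing only it. The letters $A$, $B$, $C$ and $K$ stand for nodes, and $X$,
$Y$, $Z$ and $W$ for pairwise disjoint subsets of $V$. We write
$X\ci_p Y\mid Z$ if the variables in $X$ are independent of those in $Y$ given
those in $Z$, and $X\nci_p Y\mid Z$ otherwise. An empty $Z$ is omitted. We call
$p$ a \emph{WTC graphoid} if it has the following properties, where
$K\notin XYZ$.
\[
\begin{array}{ll}
\text{Symmetry} & X\ci_p Y\mid Z\ \Rightarrow\ Y\ci_p X\mid Z\\
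\text{Decomposition} & X\ci_p YW\mid Z\ \Rightarrow\ X\ci_p Y\mid Z\\
\text{Weak union} & X\ci_p YW\mid Z\ \Rightarrow\ X\ci_p Y\mid ZW\\
\text{Contraction} & X\ci_p Y\mid ZW\ \land\ X\ci_p W\mid Z
  \ \Rightarrow\ X\ci_p YW\mid Z\\
\text{Intersection} & X\ci_p Y\mid ZW\ \land\ X\ci_p W\mid ZY
  \ \Rightarrow\ X\ci_p YW\mid Z\\
\text{Composition} & X\ci_p Y\mid Z\ \land\ X\ci_p W\mid Z
  \ \Rightarrow\ X\ci_p YW\mid Z\\
\text{Weak transitivity} & X\ci_p Y\mid Z\ \land\ X\ci_p Y\mid ZK
  \ \Rightarrow\ X\ci_p K\mid Z\ \lor\ K\ci_p Y\mid Z
\end{array}
\]

The \emph{covariance graph} $G$ of $p$ is undirected, has node set $V$, and has
an edge $A-B$ exactly when $A\nci_p B$. A \emph{path} is a sequence of distinct
nodes in which consecutive nodes are adjacent. Its \emph{inner nodes} are those
other than its two ends.

\section{Counting Paths}\label{sec:count}

A \emph{$Z$-path} is a path in $G$ whose inner nodes, if any, all lie in $Z$.
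For distinct $A,B\notin Z$, let $n(A,B\mid Z)$ be the number of $Z$-paths from
$A$ to $B$. This number is symmetric in $A$ and $B$. It is also
\emph{monotone}: enlarging $Z$ cannot decrease it.

\begin{lemma}\label{lem:count}
Let $A$, $B$ and $K$ be distinct nodes outside $Z$. Suppose that no $Z$-path
from $A$ to $B$ has an inner node, as is the case when $n(A,B\mid Z)=0$. Then
\begin{equation}\label{eq:count}
n(A,B\mid ZK)=n(A,B\mid Z)+n(A,K\mid Z)\,n(K,B\mid Z).
\end{equation}
\end{lemma}

\begin{proof}
The first summand counts the $ZK$-paths from $A$ to $B$ that avoid $K$. Each of
the others splits at $K$ into a $Z$-path $\rho$ from $A$ to $K$ and a $Z$-path
$\tau$ from $K$ to $B$. It remains to see that every such pair $(\rho,\tau)$
joins into a path, i.e.\ that $\rho$ and $\tau$ meet only in $K$. If they met
elsewhere, the first node $C$ of $\rho$ that lies on $\tau$ would be in $Z$.
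Following $\rho$ up to $C$ and $\tau$ from there would give a $Z$-path from $A$
to $B$ with the inner node $C$, contrary to the hypothesis.
\end{proof}

The hypothesis cannot be dropped.

\begin{example}
Let $G$ have the edges $A-C$, $B-C$ and $K-C$, and let $Z=C$. Then all four
counts in \eqref{eq:count} equal one.
\end{example}

\section{Reading Independencies}\label{sec:indep}

Independencies correspond to counts that equal zero.

\begin{definition}\label{def:indep}
We write $X\ci_G Y\mid Z$ if $n(A,B\mid Z)=0$ for all $A\in X$ and $B\in Y$.
\end{definition}

The usual wording is that no path from $X$ to $Y$ stays within $XYZ$. The two
wordings agree, because a shortest such path is a $Z$-path. The next lemma is
due to \citet{Kauermann1996} and \citet{BanerjeeRichardson2003}. Its only role
is to ensure that the dependencies derived in Section~\ref{sec:dep} are true
in~$p$.

\begin{lemma}\label{lem:markov}
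For a WTC graphoid $p$ with covariance graph $G$, $X\ci_G Y\mid Z$ implies
$X\ci_p Y\mid Z$.
\end{lemma}

\begin{proof}
Let $S$ consist of $X$ and the nodes that can be reached from $X$ without
leaving $XYZ$, and let $T$ be the rest of $XYZ$. Then $Y\subseteq T$. No edge
joins $S$ and $T$, so $S\ci_p T$ by composition and symmetry. Since
$S\setminus X$ and $T\setminus Y$ together make up $Z$, weak union and symmetry
give $X\ci_p Y\mid Z$.
\end{proof}

\section{Reading Dependencies}\label{sec:dep}

Throughout this section, $p$ is a WTC graphoid and $G$ is its covariance graph.
The \emph{dependence base} of $p$ consists of the statements $A\nci_p B$ with
$A-B$ in $G$. Its \emph{WTC graphoid closure}, or \emph{closure} for short, is
the smallest set of statements that contains the base and is closed under the
following rules.
\[
\begin{array}{lll}
\text{Symmetry} & Y\nci_p X\mid Z & \Rightarrow\ X\nci_p Y\mid Z\\
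\text{Decomposition} & X\nci_p Y\mid Z & \Rightarrow\ X\nci_p YW\mid Z\\
\text{Weak union} & X\nci_p Y\mid ZW & \Rightarrow\ X\nci_p YW\mid Z\\[5pt]
\text{Contraction1} & X\nci_p YW\mid Z\ \land\ X\ci_G W\mid ZY
  & \Rightarrow\ X\nci_p Y\mid Z\\
\text{Contraction2} & X\nci_p YW\mid Z\ \land\ X\ci_G W\mid Z
  & \Rightarrow\ X\nci_p Y\mid ZW\\
\text{Intersection} & X\nci_p YW\mid Z\ \land\ X\ci_G W\mid ZY
  & \Rightarrow\ X\nci_p Y\mid ZW\\
\text{Composition} & X\nci_p YW\mid Z\ \land\ X\ci_G W\mid Z
  & \Rightarrow\ X\nci_p Y\mid Z\\[5pt]
\text{Weak transitivity1} & X\nci_p K\mid Z\ \land\ K\nci_p Y\mid Z
  \ \land\ X\ci_G Y\mid Z & \Rightarrow\ X\nci_p Y\mid ZK\\
\text{Weak transitivity2} & X\nci_p K\mid Z\ \land\ K\nci_p Y\mid Z
  \ \land\ X\ci_G Y\mid ZK & \Rightarrow\ X\nci_p Y\mid Z
\end{array}
\]
Up to exchanging the letters $Y$ and $W$, these are the nine rules of
\citep[Section 5]{Pena2013a}. Each is a contrapositive of a property in
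Section~\ref{sec:prelim}, with any independence premise read from $G$. By
Lemma~\ref{lem:markov}, every statement in the closure is therefore true
in~$p$.

Pe\~na's criterion asks for a count that equals one.

\begin{definition}\label{def:dep}
We write $X\sim_G Y\mid Z$ if $n(A,B\mid Z)=1$ for some $A\in X$ and $B\in Y$.
\end{definition}

\begin{theorem}[Soundness]\label{the:sound}
The closure contains $X\nci_p Y\mid Z$ whenever $X\sim_G Y\mid Z$.
\end{theorem}

\begin{proof}
By decomposition and symmetry, it is enough to derive $A\nci_p B\mid Z$
whenever $n(A,B\mid Z)=1$. We use induction on $|Z|$. If $Z$ is empty, then
$A-B$ is an edge and the statement is in the base.

Otherwise, let $K$ be an inner node of the single $Z$-path from $A$ to $B$ if
it has one, and any node of $Z$ if it has none. Put $Z'=Z\setminus K$. By this
choice, no $Z'$-path from $A$ to $B$ has an inner node, so
Lemma~\ref{lem:count} gives
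\[
1=n(A,B\mid Z')+n(A,K\mid Z')\,n(K,B\mid Z').
\]
\begin{itemize}
\item If the sum is $0+1\cdot 1$, then $A\ci_G B\mid Z'$, and the induction
hypothesis gives $A\nci_p K\mid Z'$ and $K\nci_p B\mid Z'$. Weak transitivity1
yields $A\nci_p B\mid Z$.

\item If the sum is $1+0$, we may assume by symmetry that $A\ci_G K\mid Z'$.
The induction hypothesis gives $A\nci_p B\mid Z'$, hence $A\nci_p BK\mid Z'$ by
decomposition. Contraction2 yields $A\nci_p B\mid Z$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Completeness]\label{the:complete}
The closure contains $X\nci_p Y\mid Z$ only if $X\sim_G Y\mid Z$.
\end{theorem}

\begin{proof}
Every edge $A-B$ has $n(A,B\mid\emptyset)=1$, so the base meets the criterion.
We show that the rules hold with $\sim_G$ in place of $\nci_p$. For symmetry
and decomposition, the same pair of nodes serves for premise and conclusion.
\begin{itemize}
\item \emph{Weak union.} The nodes of $W$ can be moved one at a time, so let
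$W=K$. Take $A\in X$ and $B\in Y$ with $n(A,B\mid ZK)=1$. By monotonicity,
$n(A,B\mid Z)$ is one or zero. If it is zero, \eqref{eq:count} gives
$n(A,K\mid Z)=1$. Either way, $X\sim_G YK\mid Z$.

\item \emph{Contraction1, contraction2, intersection and composition.} In all
four rules $X\ci_G W\mid Z$, by monotonicity. Take $A\in X$ and $B\in YW$ with
$n(A,B\mid Z)=1$. No $ZW$-path from $A$ visits $W$, since up to its first visit
it would be a $Z$-path from $A$ to $W$. Hence $B\in Y$ and
$n(A,B\mid ZW)=n(A,B\mid Z)=1$. So both $X\sim_G Y\mid Z$ and
$X\sim_G Y\mid ZW$ hold.

\item \emph{Weak transitivity1 and weak transitivity2.} In both rules
$X\ci_G Y\mid Z$, by monotonicity. Take $A\in X$ and $B\in Y$ with
$n(A,K\mid Z)=n(K,B\mid Z)=1$. Then \eqref{eq:count} gives
$n(A,B\mid ZK)=0+1\cdot 1$. This proves the conclusion of the first rule, and
shows that the premises of the second never hold together.\qedhere
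\end{itemize}
\end{proof}

\section{Discussion}\label{sec:disc}

We have obtained both directions of Pe\~na's theorem from
Lemma~\ref{lem:count}. The Gaussian case suggests why this identity suits the
problem. There, the partial covariances satisfy
\[
\sigma_{AB\cdot ZK}=\sigma_{AB\cdot Z}
-\frac{\sigma_{AK\cdot Z}\,\sigma_{KB\cdot Z}}{\sigma_{KK\cdot Z}},
\]
which has the same shape as \eqref{eq:count}. The two cases in the proof of
Theorem~\ref{the:sound} are those in which exactly one term on the right is
non-zero, so that nothing can cancel. Path counts let us reason in this way for
any WTC graphoid, where no such formula is given.

Completeness is meant here as in the original theorem, namely relative to the
nine rules. A dependence may hold in all the WTC graphoids with covariance
graph $G$ and still lie outside the closure \citep[Example 5.1]{Pena2013a}. We
have not addressed the question, raised in that paper, of a graphical criterion
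that captures these dependencies as well.

\end{document}
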